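# Can precision replace a layer? A depth bottleneck in real-valued self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Softmax Transformers are known to recognize more languages with every added layer, provided that their activations are rounded. The proofs depend on the rounding, and leave open whether the same holds over the real numbers. We prove that it does for decoders. For every $L\ge1$ we give a language over two tokens that is recognized by a causal softmax Transformer with $L+1$ layers and weights in $\{-1,0,1\}$, and by none with $L$ layers, whatever its width, number of heads and real weights. The lower bound assumes no output margin. It allows piecewise analytic feed-forward blocks of any size, periodic or T5-style positional information, and any number of extra sliding-window layers. The result echoes, for softmax, the vocabulary bottleneck of Wies et al. (2021) in unnormalized attention. After a long run of one token, every activation expands into polynomials in nested token counts. Width can raise the degree of these polynomials, but only depth can nest the counts further.

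## 1 Introduction

A Transformer can be enlarged by adding layers, by widening them, or by computing with more accurate numbers. Language recognition gives an exact way to compare these resources: one fixes a network, runs it on inputs of all lengths, and asks which strings it accepts. The basic statement sought in this setting is a *depth hierarchy*, by which $L+1$ layers recognize a language that $L$ layers cannot.

Such statements are known for restricted forms of the architecture. Yang et al. (2024) prove one for unique hard attention, and Sanford et al. (2024) obtain a depth separation from a conjecture on parallel computation. Chen et al. (2025) unconditionally separate $L$ from $L+1$ softmax decoder layers, as long as the product of width and precision stays below a small power of the input length. Closest to this paper, Yang et al. (2025) prove a strict hierarchy for causal softmax Transformers of any width whose activations are rounded to a fixed precision.

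Much less is known without rounding. The lower bounds of Kozachinskiy et al. (2025) tolerate infinite precision but concern one layer. Dooley et al. (2026) treat multi-layer real-valued Transformers with arbitrary positional encodings. Their inexpressible tasks come from counting or require an unbounded alphabet, and they do not distinguish one depth from another. The difficulty is that a real activation can store the entire input already at the second layer, so arguments that count transmitted bits do not apply.

This leaves the following question: **does each layer of a softmax decoder add expressive power even when width and precision are unlimited?** We answer it positively, for the positional schemes specified in section 2 and a vocabulary of two tokens.

Our question is motivated by the *vocabulary bottleneck* of Wies et al. (2021), which builds on Levine et al. (2020). They view unnormalized self-attention as a polynomial in the few variables that the input embedding lets through, so that widening changes its coefficients without supplying new variables. For their lower bound, they feed integer vectors to a network by repeating tokens. Both ideas have analogues in our proof, though we use none of their separation rank estimates. Softmax attention is not polynomial, but we show that after a long constant prefix every term of its asymptotic expansion is a polynomial in nested token counts. Runs of repeated tokens then give enough test points to show that $L$ rounds of counting cannot imitate $L+1$.

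Section 2 specifies the networks we analyze, and section 3 defines the measure that their depth controls. Section 4 states the main results and outlines the proof, which appears in full in the appendix. We establish:

1. A strict depth hierarchy for real-valued softmax decoders over two tokens (corollary 1).
2. That no number of sliding-window layers replaces one global layer (section 4.2.1).
3. That the hierarchy collapses if the position-wise maps are merely smooth, or if the vocabulary has one token (sections 4.2.2 and 4.2.3).

## 2 The analyzed decoder architecture

We present the input embedding in section 2.1 and the attention layers in section 2.2. All arithmetic is exact, and no parameter depends on the input length.

### 2.1 The embedding layer

The input is a word over $\{a,b\}$, preceded by a token $\mathtt{bos}$ at position $1$. Position $i$ is embedded as $\mathbf y^i=M_{\mathrm V}\hat{\mathbf w}^i+\mathbf p^i\in\mathbb R^{d_x}$, where $\hat{\mathbf w}^i$ is the indicator vector of its token. The positional term $\mathbf p^i$ is periodic in $i$, and may be zero.

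### 2.2 The attention layers

In a *standard decoder*, each head of a layer adds to $\mathbf y^i$ the vector

$$
W^{\mathrm O}\,\frac{\sum_{j\le i}e^{\langle W^{\mathrm Q}\mathbf y^i,W^{\mathrm K}\mathbf y^j\rangle}\,W^{\mathrm V}\mathbf y^j}{\sum_{j\le i}e^{\langle W^{\mathrm Q}\mathbf y^i,W^{\mathrm K}\mathbf y^j\rangle}},\tag{1}
$$

and a residual ReLU block follows. The output is a linear function of the final vector at the last position. A word is accepted when the output is positive.

Our lower bound holds for a larger class. A *network* is a finite list of scalar *units*. Each unit $h$ assigns a number $h(i)$ to every position, and is computed from earlier units in one of five ways:

- **Embedding:** $h(i)$ depends only on the token at $i$ and on $i$ modulo a fixed period.
- **Analytic:** $h(i)=\varphi(h_1(i),\dots,h_k(i))$. Here $\varphi$ is real analytic on an open set containing the closure of the set of arguments it receives, over all inputs and positions.
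- **Sign:** $h(i)=\operatorname{sign}h'(i)\in\{-1,0,1\}$.
- **Delay:** $h(i)=h'(i-1)$, with $h(1)=0$.
- **Attention:** $h(i)=\frac1i\sum_{j\le i}e^{\langle\mathbf q(i),\mathbf k(j)\rangle}\nu(j)$, where $\nu$ and the entries of $\mathbf q,\mathbf k$ are earlier units.

A network accepts when its last unit is positive at the last position. The *depth* of a unit is the largest number of attention units on a chain of dependencies ending at it. The depth of a network is the largest depth of its units. By induction, every unit is bounded.

A decoder with $L$ global attention layers is a network of depth at most $L$, even with the following additions:

1. Eq. (1) is a linear combination of ratios of attention units, with denominators bounded away from zero. ReLU equals $x(1+\operatorname{sign}x)/2$. GELU, SiLU, gated products, and LayerNorm or RMSNorm with a positive stabilizing constant are analytic. Expert routing and rounding of activations to a fixed grid take finitely many sign units.
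2. Rotary encodings whose angles are rational multiples of $\pi$ multiply queries and keys by embedding units.
3. A causal convolution, or a head with a fixed sliding window and any relative positional scheme, needs only embedding, delay and analytic units. It costs no depth.
4. A relative bias that is constant beyond some distance, as in T5 (Raffel et al., 2020), changes an attention unit by a constant factor and by $1/i$ times finitely many local terms. The factor $1/i$ has depth one, since it is the average of the indicator of $\mathtt{bos}$.

We do not cover unmasked or hard attention, normalization without a stabilizing constant, or global layers with ALiBi or aperiodic encodings. The last case includes rotary encodings with the customary angles.

## 3 A capacity for nested counting

Wies et al. (2021) control a network through the degree of its polynomial. For softmax the degree is not limited by depth, since a wide layer can cancel any number of low-order Taylor terms. We therefore measure how deeply sums over positions are nested.

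Let $\Gamma$ be a finite alphabet. For $P:\Gamma^*\to\mathbb R$ and $\gamma\in\Gamma$, define

$$
(S_\gamma P)(\omega)=\sum_{\omega=\omega'\gamma\omega''}P(\omega').
$$

Let $\mathcal P_0(\Gamma)$ be the constant functions. Let $\mathcal P_{l+1}(\Gamma)$ be the algebra generated by $\mathcal P_l(\Gamma)$ and all $S_\gamma P$ with $P\in\mathcal P_l(\Gamma)$. We call the members of $\mathcal P_l(\Gamma)$ *counting polynomials of level $l$*. Level one consists of the polynomials in the letter counts. Level two already depends on order: $S_bS_a1$ counts occurrences of the subsequence $ab$.

Our separating task nests $L+1$ sums. For $u=u_1\cdots u_t$ and $c\in\{a,b\}$, set

$$
X^c_1(i)=\#\{j\le i:u_j=b\},\qquad X^c_{l+1}(i)=\sum_{j\le i,\ u_j=c}X^c_l(j)^2,
$$

$$
f_L(u)=X^a_{L+1}(t)-X^b_{L+1}(t).
$$

Write $K_l=2^l-1$, so that $K_{l+1}=2K_l+1$, and let $K=K_{L+1}$.

Leading copies of $a$ do not change $f_L$. We say that a network *tracks* a function $f$ if, for every $u$ with $f(u)\ne0$ and all sufficiently large $n$, it accepts $a^nu$ exactly when $f(u)>0$. The threshold on $n$ may depend on $u$ in any way.

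## 4 The Depth Bottleneck

The following two theorems determine the depth needed to track $f_L$, for every $L\ge1$.

**Theorem 1** (upper bound on the required depth). *There is a standard decoder with $L+1$ layers, width $4L+4$, at most four heads per layer, no positional embedding and weights in $\{-1,0,1\}$, whose output on $a^nu$ is*

$$
n^{-K}\big(f_L(u)+O(1/n)\big)
$$

*for every fixed $u$. In particular, it tracks $f_L$.*

**Theorem 2** (lower bound on the required depth). *No network of depth at most $L$ tracks $f_L$.*

A network accepting the same words as the decoder of theorem 1 would track $f_L$. This gives the hierarchy.

**Corollary 1.** *For every $L\ge1$, some language over $\{a,b\}$ is recognized by a standard decoder with $L+1$ layers and by no network of depth $L$. In particular, no $L$-layer decoder of section 2 recognizes it, for any width, number of heads and real weights.*

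We outline the proof of theorem 2 in section 4.1 and discuss its implications in section 4.2.

### 4.1 Proof sketch for theorem 2

Fix $u$ and let $n$ grow. Every activation on $a^nu$ has an expansion in $1/n$ and $\log n$. Because of $\mathtt{bos}$ the expansion may diverge, so in principle a network could keep its answer in a term smaller than every power of $1/n$. We exclude this by continuing the activations to a wide sector of complex $n$ and using the classical uniqueness argument of Watson (1912). The first nonzero coefficient therefore decides every sign.

Next, enlarge the vocabulary by attaching to each token the values of the sign units at its position. Over this finite vocabulary, the coefficients of a depth-$l$ unit are counting polynomials of level $l$, regardless of width. We evaluate them on runs of repeated tokens and let the run lengths be real numbers, which turns words into a group. Level-$L$ polynomials are unchanged by inserting an element of its $L$-th derived subgroup, whereas the scaling limit of $f_L$ is changed. The link between depth and derived length is familiar from state-space models (Heo et al., 2026) and from Transformer simulations of solvable groups (Liu et al., 2023).

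It remains to deal with the sign units. We freeze them one at a time, by extending a prefix and restricting the length of what may follow. This step is modeled on the cropping argument of Behle et al. (2009) and Yang et al. (2025). Here the conditions are polynomial rather than linear, and we use the derived subgroup to keep the zero set of the target within reach at every step. When the output sign is frozen, two words on opposite sides of that set receive the same answer.

### 4.2 Implications

#### 4.2.1 Local layers do not replace a global layer

Delay, analytic and sign units are free in theorem 2. Consider a model that interleaves sliding-window layers, with arbitrary rotary angles, and $L$ global layers without positional encodings. It cannot recognize the language of corollary 1, however many local and feed-forward layers it has.

#### 4.2.2 The bottleneck is not a lack of information

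Two layers can bring the whole input to the last position. What fails is its decoding by piecewise analytic maps.

**Proposition 1.** *If analytic units may use arbitrary $C^\infty$ functions, every language over $\{a,b\}$ is recognized at depth two.*

*Proof.* Compute $1/i$, and then $\frac1i\sum_j e^{1/j}$, summed over the positions $j\le i$ that hold $b$. By the Lindemann–Weierstrass theorem the numbers $e^{1/j}$ are linearly independent over $\mathbb Q$. Hence these two units map words injectively into the plane. Each image point is isolated from the others, since only finitely many have their first coordinate near $1/i$. Around the image of each word in the language, place a nonnegative smooth bump whose support contains no other image point. With rapidly decreasing heights, the sum of the bumps is smooth. ∎

#### 4.2.3 Two tokens are needed

Without positional information, lemma 4 below shows that the decision on $a^n$ is eventually constant. Every finite or cofinite set of lengths is recognized by one layer, which computes $1/i$ and applies a piecewise linear function. Thus the vocabulary in corollary 1 is the smallest possible.

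## 5 Discussion

Earlier depth hierarchies for softmax attention could have been a consequence of rounding. For the decoders of section 2 they are not: each global layer adds one level of nested counting, and neither width nor exact arithmetic supplies a missing level.

The result is qualitative. It does not bound the length at which a shallow network first errs, whereas Chen et al. (2025) obtain quantitative bounds under their precision constraint. Aperiodic rotary encodings in global layers also remain outside our argument, since they introduce oscillating terms into the expansion. The regular languages available to rotary Transformers are studied in arXiv:2612.47198.

## A Upper bound on the required depth

*Proof of theorem 1.* The embedding holds the constant $1$ and the indicators $[a],[b]$. The other coordinates are registers, initially zero.

In the first layer, a uniform head writes the average of $[b]$ to a register $x_1^a=x_1^b$. For $l\le L$ and $c\in\{a,b\}$, the feed-forward block of layer $l$ writes

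$$
\bar x^c_l=\operatorname{ReLU}(x^c_l+[c]-1).
$$

In layer $l+1$, two heads for each $c$ write

$$
x^c_{l+1}(i)=\frac{\sum_{j\le i}e^{\bar x^c_l(j)}\bar x^c_l(j)}{\sum_{j\le i}e^{\bar x^c_l(j)}}-\frac1i\sum_{j\le i}\bar x^c_l(j).\tag{2}
$$

The first head has query $1$ and the second has query $0$. The output is $x^a_{L+1}-x^b_{L+1}$. This uses $4L+4$ coordinates.

By Chebyshev's sum inequality all registers lie in $[0,1]$, so $\bar x^c_l=[c]\,x^c_l$. They vanish on the prefix $\mathtt{bos}\,a^n$. We claim that at the $t$-th position of $u$,

$$
x^c_l=n^{-K_l}\big(X^c_l(t)+O(1/n)\big).
$$

This is clear for $l=1$. Assume it for $l$, and let $s_1$ and $s_2$ be the sums of $\bar x^c_l(j)$ and $\bar x^c_l(j)^2$ over $j\le i=n+1+t$. At most $|u|$ summands are nonzero. The first fraction in eq. (2) therefore has numerator $s_1+s_2+O(n^{-3K_l})$ and denominator $i+O(n^{-K_l})$. It follows that $x^c_{l+1}=s_2/i+O(n^{-2K_l-2})$, which is the claim for $l+1$. ∎

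The construction also works with RMSNorm before each block. Add a coordinate $[\mathtt{bos}]$, so that all embeddings have equal norm, and choose the gain to cancel their common normalizer. Normalization then multiplies the vector at each position by $1+O(n^{-2})$. The two heads in eq. (2) still share their values, so the estimates are unchanged.

## B Lower bound on the required depth

### B.1 Preliminaries

#### B.1.1 Removing positional information

Call a network *plain* if it has no delay units and its embedding units depend only on the token.

**Lemma 1.** *Consider a network of depth at most $L$ with $J$ units, and let $p>2J$ be a multiple of its period. Define a substitution by $\psi(a)=a^p$ and $\psi(b)=b^{p-J}a^J$. Some plain network of depth at most $L$ accepts $u$ exactly when the given network accepts $a^{p-1}\psi(u)$.*

*Proof.* Cut $\mathtt{bos}\,a^{p-1}\psi(u)$ into blocks of length $p$. Block $i$ corresponds to position $i$ of $\mathtt{bos}\,u$, and every block ends with $a^J$. For the $r$-th unit $h$ and each $r-J\le s\le p$, we compute

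$$
h^s(i):=h((i-1)p+s).
$$

If $i=1$ and $s\le0$, we set $h^s(1)=0$. An analytic unit can treat this case separately by reading the indicator of $\mathtt{bos}$, because its domain need not be connected.

If $h$ is an embedding unit, $h^s(i)$ depends only on the token at $i$. Analytic and sign units act on each offset separately. If $h$ delays $h'$, then $h^s=(h')^{s-1}$, and this offset is available because $h'$ precedes $h$. For an attention unit,

$$
\Big(p-\frac{p-s}{i}\Big)h^s(i)=\sum_{s'=1}^{p}\frac1i\sum_{j\le i}e^{\langle\mathbf q^s(i),\mathbf k^{s'}(j)\rangle}\nu^{s'}(j)-\frac1i\sum_{s'=s+1}^{p}e^{\langle\mathbf q^s(i),\mathbf k^{s'}(i)\rangle}\nu^{s'}(i).
$$

Outside the excepted case, the factor on the left is at least $1$. Since $1/i$ has depth one, the depth of $h^s$ is at most that of $h$. The output is the last unit at offset $p$. ∎

#### B.1.2 Asymptotic expansions determine signs

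We identify real sequences that agree for all large $n$. The next lemma is proved in section B.3.

**Lemma 2.** *There is a real algebra $\mathcal A$ of sequences, containing $1$ and $1/n$, in which every $x$ has an asymptotic expansion*

$$
\hat x=x_0+\sum_{m\ge1}n^{-m}P_m(\log n),
$$

*with $x_0\in\mathbb R$ and real polynomials $P_m$. The map $x\mapsto\hat x$ is an injective algebra homomorphism. Moreover:*

*(i) If $\mathbf x\in\mathcal A^d$ and $\varphi$ is real analytic near $\mathbf x_0$, then $\varphi(\mathbf x)\in\mathcal A$. Its expansion is obtained by substituting $\hat{\mathbf x}$ into the Taylor series of $\varphi$ at $\mathbf x_0$.*

*(ii) Let $\mathbf q,\mathbf k\in\mathcal A^d$ and $\nu\in\mathcal A$, with $\mathbf k,\nu$ specified for all $n\ge1$. For every multi-index $\beta$, the sequences*

$$
\Phi(\mathbf q)(n)=\frac1n\sum_{j\le n}e^{\langle\mathbf q(n),\mathbf k(j)\rangle}\nu(j),\qquad 
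y_\beta(n)=\frac1n\sum_{j\le n}\mathbf k(j)^\beta e^{\langle\mathbf q_0,\mathbf k(j)\rangle}\nu(j)
$$

*belong to $\mathcal A$, and $\Phi(\mathbf q)$ has expansion $\sum_\beta(\hat{\mathbf q}-\mathbf q_0)^\beta\,\hat y_\beta/\beta!$.*

We list the terms $n^{-m}\log^jn$ of an expansion in decreasing order of growth. By injectivity, each $x\in\mathcal A$ has an eventually constant sign. It is the sign of the first nonzero coefficient, or $0$ if there is none.

#### B.1.3 Words with real exponents

Let $\binom{\omega}{\sigma}$ count the occurrences of $\sigma$ as a subsequence of $\omega$. We have $S_\gamma\binom{\cdot}{\sigma}=\binom{\cdot}{\sigma\gamma}$. A product of two subsequence counts is a sum of subsequence counts, as is seen by grouping pairs of occurrences according to their union. Every counting polynomial is therefore a linear combination of subsequence counts.

We say that it has *degree at most $k$* if patterns $\sigma$ of length at most $k$ suffice. Its value on $\gamma_1^{x_1}\cdots\gamma_s^{x_s}$ is then a polynomial of degree at most $k$ in $x_1,\dots,x_s$.

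For $\omega\in\Gamma^*$ and a letter map $\pi:\{a,b\}\to\Gamma$, passing from $P$ to $v\mapsto P(\omega\pi(v))$ raises neither degree nor level. For the degree, split each occurrence at the end of $\omega$. For the level, use induction and

$$
(S_\gamma P)(\omega\pi(v))=(S_\gamma P)(\omega)+\sum_{c:\,\pi(c)=\gamma}S_c\big[P(\omega\pi(\cdot))\big](v).\tag{3}
$$

Let $\mathbb G$ be the group of formal products $c_1^{x_1}\cdots c_s^{x_s}$, with $c_j\in\{a,b\}$ and $x_j\in\mathbb R$, subject to $c^xc^y=c^{x+y}$ and $c^0=1$. An element $g$ is *positive* if its exponents are nonnegative, and then $|g|$ denotes their sum. For $t>0$, let $\delta_t$ be the automorphism that multiplies all exponents by $t$. The derived subgroups are $\mathbb G^{(0)}=\mathbb G$ and $\mathbb G^{(l+1)}=[\mathbb G^{(l)},\mathbb G^{(l)}]$. They are normal and are preserved by $\delta_t$.

We extend counting polynomials to $\mathbb G$ by the expansion of Magnus (1935). Take real polynomials in noncommuting variables $A,B$, truncated above degree $k$. Put $A'=\log(1+A)$ and $B'=\log(1+B)$, and define a homomorphism by

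$$
\mu(a^x)=e^{xA'},\qquad\mu(b^x)=e^{xB'}.
$$

On an ordinary word, the coefficients of $\mu$ are its subsequence counts. So a counting polynomial over $\{a,b\}$ of degree at most $k$ extends to a member of the finite-dimensional space $\mathcal V_k$ of linear functionals of $\mu(g)$.

For each fixed sequence of letters, the extension is a polynomial in the exponents. A function with this property is determined by its values on ordinary words. Hence the extension is unique and respects sums and products.

The map $A'\mapsto tA'$, $B'\mapsto tB'$ defines an automorphism of the truncated algebra, so $\mathcal V_k$ is closed under composition with $\delta_t$. In a submultiplicative norm, positive elements satisfy

$$
\|\mu(v)-1\|\le e^{C_k|v|}-1.\tag{4}
$$

Call a function $P$ on $\mathbb G$ *$l$-invariant* if $P(g\zeta e)=P(ge)$ for all $g,e\in\mathbb G$ and $\zeta\in\mathbb G^{(l)}$.

**Lemma 3.** *Every counting polynomial of level $l$ over $\{a,b\}$ is $l$-invariant.*

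*Proof.* Constants are $0$-invariant, and invariance is preserved by sums and products. It suffices to show that $Q=S_cP$ is $(l+1)$-invariant when $P$ is $l$-invariant.

Let $c'$ be the other letter. The identities $Q(gc)-Q(g)=P(g)$ and $Q(gc'^{\,x})=Q(g)$ hold on words, and hence on $\mathbb G$. The polynomial $x\mapsto Q(gc^x)-Q(g)$ vanishes at $0$ and has first difference $P(gc^x)$. It therefore depends on $g$ only through the coset $g\mathbb G^{(l)}$. Summing over the factors of $e$, the same is true of

$$
I(g,e):=Q(ge)-Q(g).
$$

For $\zeta,\zeta'\in\mathbb G^{(l)}$ we obtain $I(g,\zeta\zeta')=I(g,\zeta)+I(g,\zeta')$. A homomorphism into $\mathbb R$ vanishes on commutators, so $I(g,\zeta)=0$ for $\zeta\in\mathbb G^{(l+1)}$. For such $\zeta$,

$$
Q(g\zeta e)=Q(g)+I(g,\zeta)+I(g\zeta,e)=Q(g)+I(g,e)=Q(ge).\qquad∎
$$

### B.2 Proof of the lower bound

Suppose that a network of depth at most $L$ tracks $f_L$. By lemma 1, a plain network of depth at most $L$ tracks $F:=f_L\circ\psi$. We fix it, together with $p$ and $J$. We may assume that its last unit is a sign unit.

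#### B.2.1 Activations expand into counting polynomials

Let $h[u](n)$ be the value of the unit $h$ at the last position of $\mathtt{bos}\,a^{n-1}u$. By causality, an attention unit satisfies

$$
h[u]=\Big(1+\frac{|u|}{n}\Big)^{-1}\Big(\Phi(\mathbf q[u])+\frac1n\sum_{u'}e^{\langle\mathbf q[u],\mathbf k[u']\rangle}\nu[u']\Big).\tag{5}
$$

Here $u'$ ranges over the nonempty prefixes of $u$, and $\Phi$ is formed from the sequences $\mathbf k[\emptyset]$ and $\nu[\emptyset]$ of the empty word.

The *$r$-mode* of a nonempty word $u$ consists of its last letter and the eventual values of $h[u]$ for the first $r$ sign units $h$. These values exist by part (i) below. Let $\Gamma_r$ be the finite set of $r$-modes that occur. The *$r$-mode word* of $u$ lists the $r$-modes of its nonempty prefixes.

**Lemma 4.** *(i) Every $h[u]$ belongs to $\mathcal A$.*

*(ii) Let $h$ have depth $l$ and precede the $(r+1)$-th sign unit. For each $\gamma\in\Gamma_r$ there is a formal series $H_{h,\gamma}$ of the shape in lemma 2, with a real constant term and all other coefficients in $\mathcal P_l(\Gamma_r)$, such that*

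$$
\widehat{h[u]}=H_{h,\gamma}(\omega)
$$

*whenever $u$ has $r$-mode word $\omega\gamma$.*

*Proof.* We prove each part by induction over the units.

(i) Embedding and sign units give eventually constant sequences. The arguments of an analytic unit converge to a point in the closure of its set of arguments, so lemma 2(i) applies. For attention units, use eq. (5) and both parts of lemma 2.

(ii) For embedding and sign units, the expansion is a constant determined by $\gamma$. For an analytic unit, the constant terms of its arguments depend only on $\gamma$. Substitution into the Taylor series at that point makes each coefficient a fixed polynomial in coefficients of the arguments.

For an attention unit, consider eq. (5). The coefficients of the first factor are polynomials in $|u|=|\omega|+1$, which has level one. The constant term of $\mathbf q[u]$ depends only on $\gamma$. By lemma 2(ii), the same holds for the constant term of $\Phi(\mathbf q[u])$, and its other coefficients have level $l-1$.

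Now let $u'$ have mode word $\omega'\gamma'$. The constant term of the exponent in its summand depends only on $\gamma,\gamma'$. Each coefficient of that summand is thus a finite sum of products $P(\omega)P'(\omega')$, where $P,P'\in\mathcal P_{l-1}(\Gamma_r)$ are determined by $\gamma$, $\gamma'$ and the term considered. The prefix $u'=u$ contributes products $P(\omega)P'(\omega)$. The proper prefixes with mode $\gamma'$ together contribute products $P(\omega)(S_{\gamma'}P')(\omega)$. All of these have level $l$, and the factor $1/n$ keeps them out of the constant term. ∎

The coefficients can have unbounded degree. The next lemma bounds the degree of the one that decides the sign. A *run* is a maximal block of equal letters.

**Lemma 5.** *Let $P_1,P_2,\dots$ be counting polynomials over $\Gamma$, and let $s\ge1$. There is a $k$ with the following property. For every $\omega$ with at most $s$ runs and every $\Delta\subseteq\Gamma$, the first $P_j$ for which $v\mapsto P_j(\omega v)$ is not identically zero on $\Delta^*$, if there is one, has degree at most $k$.*

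*Proof.* Fix $\Delta$ and $\gamma_1,\dots,\gamma_s\in\Gamma$. For each $j$ and each $v\in\Delta^*$, the value $P_j(\gamma_1^{x_1}\cdots\gamma_s^{x_s}v)$ is a polynomial in $x$. By Hilbert's basis theorem, the ideal generated by all these polynomials is generated by those with $j\le j_0$, for some $j_0$. If those vanish at $x$, then all do. Take the largest degree among $P_1,\dots,P_{j_0}$, over the finitely many choices of $\Delta,\gamma_1,\dots,\gamma_s$. ∎

**Corollary 2.** *The number of runs in the $r$-mode word of $u$ is bounded in terms of the network and the number of runs of $u$.*

*Proof.* This is trivial for $r=0$. Assume it for $r$, and consider a run of $\gamma$ in the $r$-mode word, preceded by $\omega$. Let $h$ be the argument of the next sign unit. At position $t+1$ of the run, that unit gives the sign of the first nonzero coefficient of $H_{h,\gamma}(\omega\gamma^t)$.

Apply lemma 5 with $\Delta=\{\gamma\}$. Either the sign is always zero, or it agrees with the sign of a nonzero polynomial in $t$ of degree at most $k$, except at its roots. The run therefore splits into at most $2k+1$ runs of $(r+1)$-modes. ∎

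#### B.2.2 The scaling limit of the target

On $\mathbb R^{L+1}$, with coordinates $\xi_1,\dots,\xi_{L+1}$, define the vector fields

$$
Z=\sum_{l=1}^L\xi_l^2\,\partial_{l+1},\qquad V_a=pZ,\qquad V_b=(p-J)\,\partial_1+JZ.
$$

They are triangular, so their flows are polynomial in time and in the initial point. Letting $c^x$ act by the time-$x$ flow of $V_c$ gives a right action of $\mathbb G$. Let $\xi(g)$ be the image of the origin. Set $\kappa_1=1$, $\kappa_{l+1}=\kappa_l^2/K_{l+1}$, and

$$
\bar F(g)=\xi_{L+1}(g)-\kappa_{L+1}\,\xi_1(g)^K.
$$

Below, $M$ ranges over factorials. If $g$ is positive with rational exponents, then $\delta_Mg$ is an ordinary word for all large $M$.

**Lemma 6.** *(i) If $g$ is positive with rational exponents, then $M^{-K}F(\delta_Mg)\to\bar F(g)$.*

*(ii) We have $\bar F(b)<0$. For positive $e$ and $\theta\ge0$, the derivative of $\bar F(bea^\theta)$ in $\theta$ is at least a fixed positive constant.*

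*(iii) There are $\zeta\in\mathbb G^{(L)}$ and $\lambda\ne0$ such that $\bar F(g\,(\delta_t\zeta)\,e)=\bar F(ge)+\lambda t^K$ for all $g,e\in\mathbb G$ and $t>0$.*

*Proof.* (i) Place the $j$-th block of $\psi(\delta_Mg)$ at time $j/M$. A block $\psi(a)$ has $p$ copies of $a$. A block $\psi(b)$ has $J$ copies of $a$ and $p-J$ copies of $b$. Thus $M^{-1}X_1^a$ converges uniformly to $\xi_1$ along the path of $g$.

If $M^{-K_l}X^a_l$ converges uniformly to $\xi_l$, then $M^{-K_{l+1}}X^a_{l+1}$ is, up to a uniformly vanishing error, a Riemann sum for the integral defining $\xi_{l+1}$. So the convergence holds for every $l$. Finally, $X^b_l$ depends only on the number $y$ of copies of $b$. By induction it equals $\kappa_ly^{K_l}+O(y^{K_l-1})$.

(ii) Let $\eta=J/(p-J)\in(0,1)$. Along the flow of $V_b$ we have $d\xi_{l+1}/d\xi_1=\eta\,\xi_l^2$. Hence

$$
\xi_l(b)=\eta^{2^{l-1}-1}\kappa_l\,\xi_1(b)^{K_l}.
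$$

This gives $\bar F(b)<0$ and $\xi_L(b)>0$. No coordinate decreases along a positive element, so the derivative in question is $p\,\xi_L(bea^\theta)^2\ge p\,\xi_L(b)^2$.

(iii) An element $g=c_1^{x_1}\cdots c_s^{x_s}$ acts on polynomials in $\xi$ by the operator $U(g)=e^{x_1V_{c_1}}\cdots e^{x_sV_{c_s}}$, and $U$ is a homomorphism. Define

$$
\zeta_1=ba^{-J/p},\qquad\zeta_{l+1}=[\zeta_l,[\zeta_l,a]].
$$

Since derived subgroups are normal, $\zeta_l\in\mathbb G^{(l-1)}$.

The group commutator of formal series $1+t^iX+O(t^{i+1})$ and $1+t^jY+O(t^{j+1})$ is $1+t^{i+j}[X,Y]+O(t^{i+j+1})$. Also $[\partial_l,[\partial_l,V_a]]=2p\,\partial_{l+1}$ for $l\le L$. By induction,

$$
U(\delta_t\zeta_l)=1+\lambda_lt^{K_l}\partial_l+O(t^{K_l+1}),\qquad\lambda_1=p-J,\quad\lambda_{l+1}=2p\lambda_l^2.
$$

Give $\xi_l$ weight $K_l$. Both $V_a$ and $V_b$ lower weighted degree by one, so the coefficient of $t^j$ lowers it by $j$. For $j>K$ this coefficient annihilates every coordinate. Therefore $\delta_t\zeta_{L+1}$ acts exactly as the translation of $\xi_{L+1}$ by $\lambda_{L+1}t^K$. This translation commutes with both flows, which proves the claim. ∎

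Call $(g,\rho)$ a *crossing* if $\rho>0$, $g=be$ for a positive $e$ with rational exponents, and

$$
\bar F(g)<0<\bar F(ga^\rho).
$$

By lemma 6(ii), $(b,\rho)$ is a crossing for large $\rho$. The following lemma moves a crossing away from the zeros of invariant functions.

**Lemma 7.** *Let $(g,\rho)$ be a crossing, and let $Q_1,\dots,Q_j\in\mathcal V_k$ be nonzero and $L$-invariant. There are a positive $e$ with rational exponents and a $\rho'>0$ such that $(ge,\rho')$ is a crossing, $|e|+\rho'\le\rho$, and each $Q_i$ has constant sign and is bounded away from zero on*

$$
\{ev:\ v\text{ positive},\ |v|\le\rho'\}.
$$

*Proof.* Let $Q=\prod_iQ_i$. For each $i$ choose a sequence of letters on which $Q_i$ is a nonzero polynomial in the exponents. Concatenate these sequences, and let $e_1(x)$ be the resulting product with exponents $x$. Then $Q(e_1(x))$ is a nonzero polynomial.

Let $e_2(y)$ be the product with the letters of $\zeta$ and exponents $y$. Thus $\delta_t\zeta=e_2(ty^0)$ for a fixed vector $y^0$.

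There is a $\tau\in(0,\rho)$ with $\bar F(ga^\tau)=0$. By lemma 6(ii) and the implicit function theorem, there is an analytic function $\theta(x,y)$ on a ball around the origin with $\theta(0,0)=\tau$ and

$$
\bar F\big(g\,e_1(x)\,e_2(y)\,a^{\theta(x,y)}\big)=0.
$$

We claim that the analytic function $Q(e_1(x)e_2(y)a^{\theta(x,y)})$ is not identically zero. Suppose that it is. Put $y=ty^0$ and $\theta_t=\theta(x,ty^0)$. For all small $x$ and all small $t>0$, invariance and lemma 6(iii) give

$$
Q\big(e_1(x)a^{\theta_t}\big)=0,\qquad\bar F\big(g\,e_1(x)a^{\theta_t}\big)=-\lambda t^K.
$$

By the second equation, $\theta_t$ takes infinitely many values for each such $x$. By the first, the polynomial $\theta\mapsto Q(e_1(x)a^\theta)$ is then zero. Setting $\theta=0$ shows that $Q(e_1(x))$ vanishes on an open set, a contradiction.

A nonzero analytic function on a ball vanishes on no open subset. We can therefore choose small $x,y$ with positive entries such that $e_*=e_1(x)e_2(y)a^{\theta(x,y)}$ has strictly positive exponents and satisfies

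$$
|e_*|<\rho,\qquad\bar F(ge_*)=0,\qquad Q(e_*)\ne0.
$$

By continuity and eq. (4), there is a positive $\rho'<(\rho-|e_*|)/2$ with the following property. If the exponents of $e$ are sufficiently close to those of $e_*$, and $v$ is positive with $|v|\le\rho'$, then $|Q_i(ev)-Q_i(e_*)|\le|Q_i(e_*)|/2$ for all $i$.

Obtain $e$ by slightly decreasing the last exponent of $e_*$. Lemma 6(ii) gives $\bar F(ge)<0<\bar F(gea^{\rho'})$. These strict inequalities survive a small perturbation that makes all exponents rational. ∎

#### B.2.3 Freezing the sign units

*Proof of theorem 2.* We show by induction on $r$ that there are a crossing $(g,\rho)$, an infinite set $\mathcal M$ of factorials, and a map $\pi:\{a,b\}\to\Gamma_r$ with this property:

$(*)$ For every $M\in\mathcal M$, the element $\delta_Mg$ is a word. For every word $v$ and letter $c$ with $|vc|\le\rho M$, the $r$-mode of $(\delta_Mg)vc$ is $\pi(c)$.

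For $r=0$ the mode is the last letter, and any crossing will do.

Assume $(*)$ for $r$, and let $h$ be the argument of the next sign unit. Let $\omega_M$ be the $r$-mode word of $\delta_Mg$. By corollary 2, its number of runs is bounded independently of $M$.

Fix a letter $c$, and let $P_1,P_2,\dots$ be the coefficients of $H_{h,\pi(c)}$, in decreasing order of growth of their terms. Suppose that $|vc|\le\rho M$. By $(*)$ and lemma 4, the eventual sign of $h[(\delta_Mg)vc]$ is the sign of the first nonzero number among

$$
P_1(\omega_M\pi(v)),\ P_2(\omega_M\pi(v)),\ \dots,\tag{6}
$$

or zero if there is none.

Regard the entries of (6) as functions of $v\in\{a,b\}^*$. After shrinking $\mathcal M$ to an infinite subset, one of two cases holds for all $M\in\mathcal M$.

1. All these functions vanish identically. The new sign is then zero at the letter $c$.
2. There is a first nonzero function, which we call $P_{M,c}$.

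In the second case, lemma 5 with $\Delta=\pi(\{a,b\})$ bounds the degree of $P_{M,c}$ by a $k$ independent of $M$. By eq. (3) and lemma 3, $P_{M,c}$ is $L$-invariant. Hence $P_{M,c}\circ\delta_M$ is a nonzero $L$-invariant member of $\mathcal V_k$. Divide it by its norm, in any fixed norm on $\mathcal V_k$. By compactness we may shrink $\mathcal M$ again so that these normalized functions converge to a nonzero $L$-invariant $Q_c$.

Do this for both letters. If both fall in the first case, the induction step is complete. Otherwise, apply lemma 7 to the functions $Q_c$ to obtain $e$ and $\rho'$.

By eq. (4), $\mu$ is bounded on the set in lemma 7, so the convergence to $Q_c$ is uniform there. For all large $M\in\mathcal M$ and every word $v$ with $|v|\le\rho'M$, the number

$$
P_{M,c}\big((\delta_Me)v\big)=(P_{M,c}\circ\delta_M)\big(e\,\delta_{1/M}v\big)
$$

therefore has the nonzero sign of $Q_c(e)$.

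If $|vc|\le\rho'M$, then $|(\delta_Me)vc|\le\rho M$, so $(*)$ and (6) apply to this continuation. The $r$-mode of $\delta_M(ge)\,vc$ is $\pi(c)$, and its next sign depends only on $c$. This proves $(*)$ for $r+1$, with the crossing $(ge,\rho')$.

Finally, apply $(*)$ with all sign units, including the output. Choose rationals $0<\theta_1<\theta_2<\rho$ with $\bar F(ga^{\theta_1})<0<\bar F(ga^{\theta_2})$. For a large $M\in\mathcal M$, lemma 6(i) shows that the words $u_j=\delta_M(ga^{\theta_j})$ satisfy

$$
F(u_1)<0<F(u_2).
$$

Both words have mode $\pi(a)$. The network thus makes the same decision on $a^nu_1$ and $a^nu_2$ for all large $n$, contradicting the assumption that it tracks $F$. ∎

### B.3 Technical lemmas

It remains to prove lemma 2. We use Gevrey-type estimates, adapted to allow logarithms. Put $\alpha=3/4$ and

$$
\Omega_R=\{z\in\mathbb C\setminus\{R\}:\ |\arg(z-R)|<3\pi/4\}.
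$$

For $z\in\Omega_R$ and $t\ge0$ we have $z+t\in\Omega_R$, $|z|\ge R/\sqrt2$, and $|z+t|\ge(|z|+t)/3$.

Call $(D,R,\Lambda)$ *admissible* if $D\ge1$ is an integer, $\Lambda\ge1$, $R\ge4$, and $|\log z|^D\le|z|^{1/4}$ on $\Omega_R$. The last condition holds for large $R$. Write $|P|_1$ for the sum of the absolute values of the coefficients of a polynomial $P$.

Let $\mathcal B(D,R,\Lambda)$ consist of the holomorphic functions $x$ on $\Omega_R$, real on $(R,\infty)$, for which there are terms $x_m=z^{-m}P_m(\log z)$, with $P_m$ real of degree at most $Dm$, and a constant $C$ such that

$$
|P_m|_1\le C\Lambda^mm!,\qquad\Big|x-\sum_{j<m}x_j\Big|\le C\Lambda^mm!\,|z|^{-\alpha m}\tag{7}
$$

for all $m\ge0$ and $z\in\Omega_R$. The terms are determined by the values of $x$ at large integers. Admissibility gives $|x_m|\le|P_m|_1|z|^{-\alpha m}$.

Let $\|x\|$ be the least such $C$. A Cauchy sequence converges uniformly and coefficientwise, and eq. (7) passes to the limit, so the space is complete. Write $x_{<m}$ for the partial sum in eq. (7). The identity

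$$
xy-(xy)_{<m}=(x-x_{<m})\,y+\sum_{j<m}x_j\,(y-y_{<m-j})
$$

and the inequality $\sum_{j\le m}j!(m-j)!\le3\,m!$ show that $\|xy\|\le3\|x\|\|y\|$. Enlarging the parameters admissibly does not increase the norm.

**Lemma 8.** *Let $(D,R,\Lambda)$ be admissible, and let $n_0>R$ be an integer. There are admissible parameters $(2D,R',\Lambda')$ with $R'\ge n_0$ and a bounded linear map $T:\mathcal B(D,R,\Lambda)\to\mathcal B(2D,R',\Lambda')$ such that*

$$
(Tx)(n)=\frac1n\sum_{n_0<j\le n}x(j)\qquad\text{for all integers }n>R'.
$$

*Proof.* First suppose that $x_0=x_1=0$ and $\|x\|\le1$. Below, $C$ denotes constants that depend only on $D$ and $\Lambda$. For $N\ge0$,

$$
\sum_{t\ge1}|z+t|^{-\alpha(N+2)}+\int_0^\infty|z+t|^{-\alpha(N+2)}dt\le C^{N+1}|z|^{-\alpha N}.\tag{8}
$$

Thus $G(z)=\sum_{t\ge1}x(z+t)$ is holomorphic on $\Omega_R$ and bounded by a constant. We set $Tx=(G(n_0)-G(z))/z$. It suffices to prove eq. (7) for $G$.

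Differentiating $z^{-m}P(\log z)$ gives $z^{-m-1}(P'-mP)(\log z)$. Hence

$$
x_m^{(s)}=z^{-m-s}P_{m,s}(\log z),\qquad\deg P_{m,s}\le Dm,\qquad|P_{m,s}|_1\le(D+1)^s\Lambda^m(m+s)!.\tag{9}
$$

For $m\ge2$, integration by parts gives

$$
\int_0^\infty x_m(z+t)\,dt=z^{1-m}\sum_{s\ge0}\frac{P_m^{(s)}(\log z)}{(m-1)^{s+1}}.\tag{10}
$$

The polynomial on the right has coefficient norm at most $(2D)^{Dm+1}\Lambda^mm!$.

Let $b_j=B_j/j!$, where $B_j$ are the Bernoulli numbers with $B_1=1/2$. Then $|b_j|\le1$. For $s\ge1$, the Euler–Maclaurin formula states that

$$
\sum_{t\ge1}x_m(z+t)=\int_0^\infty x_m(z+t)\,dt-\sum_{j=1}^sb_jx_m^{(j-1)}(z)+E,\qquad|E|\le\int_0^\infty|x_m^{(s)}(z+t)|\,dt.
$$

Accordingly, put $G_0=0$ and, for $k\ge1$,

$$
G_k=\int_0^\infty x_{k+1}(z+t)\,dt-\sum_{m=2}^kb_{k-m+1}\,x_m^{(k-m)}(z).
$$

By eqs. (9) and (10), $G_k$ is $z^{-k}$ times a polynomial in $\log z$, of degree at most $2Dk$ and coefficient norm at most $C^{k+1}k!$.

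Fix $N\ge0$ and write $x=\sum_{m=2}^{N+1}x_m+(x-x_{<N+2})$. Apply the Euler–Maclaurin formula to each $x_m$ with $s=N+2-m$. The main terms add up to $G_1+\dots+G_N$, plus at most $N$ derivative terms of order $z^{-N-1}$.

By eqs. (7), (8) and (9), the errors $E$ and the sum of $x-x_{<N+2}$ over the points $z+t$ are together at most $C^{N+1}N!\,|z|^{-\alpha N}$. Choose $R'\ge n_0$ admissible for $2D$. On $\Omega_{R'}$ the same bound holds for $G_N$ and for the extra derivative terms. This proves eq. (7) for $G$, with a suitable $\Lambda'$.

The projection $x\mapsto x_0+x_1$ is bounded, and its image is spanned by $1$ and the functions $z^{-1}\log^sz$ with $0\le s\le D$. It remains to define $T$ on these finitely many functions. We have $T1=1-n_0/z$. For the others, put $\ell(z)=(\log z)^{s+1}/(s+1)$ and

$$
y=z^{-1}\log^sz-\big(\ell(z)-\ell(z-1)\big).
$$

Since $\log(z-1)=\log z+\log(1-1/z)$, the function $y$ is a polynomial of degree at most $s$ in $\log z$. Its coefficients are power series in $1/z$ of order at least two, convergent for $|z|>1$. After enlarging $\Lambda$, the first case applies to $y$. Telescoping gives

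$$
T(z^{-1}\log^sz)=Ty+\frac{\ell(z)-\ell(n_0)}{z},
$$

which lies in the target space once $\Lambda'$ is large enough. ∎

*Proof of lemma 2.* Let $\mathcal A$ consist of the restrictions to large integers of the members of all the spaces $\mathcal B(D,R,\Lambda)$. Any finitely many members lie in a common space. Hence $\mathcal A$ is an algebra, and the expansion is a homomorphism.

*Injectivity.* Suppose that all terms of $x$ vanish. Taking $m=\lfloor|z|^\alpha/(e\Lambda)\rfloor$ in eq. (7) gives

$$
|x(z)|\le C'\exp\big(-|z|^{3/4}/(e\Lambda)\big).
$$

The function $\chi(w)=x(R+w^{4/3})$ is therefore holomorphic on $\operatorname{Re}w>0$, and satisfies $|\chi(w)|\le C'e^{-\epsilon|w|}$ for some $\epsilon>0$. A bounded holomorphic function on this half-plane that is not identically zero satisfies

$$
\int_{\mathbb R}\frac{\log|\chi(1+it)|}{1+t^2}\,dt>-\infty
$$

(see Koosis, 1988). Our bound makes the integral equal to $-\infty$. Hence $\chi=0$, and so $x=0$.

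*Part (i).* If $y_0=0$, then $\|y\|$ can be made arbitrarily small by enlarging the parameters. Indeed, multiplying $\Lambda$ by a large factor divides the constant in eq. (7) by at least that factor for $m\ge1$. The original bound with $m=1$ shows that $\sup_{\Omega_R}|y|\to0$ as $R\to\infty$, which handles $m=0$.

Apply this to the entries of $\mathbf x-\mathbf x_0$. The Taylor series of $\varphi$ then converges in norm, and its sum equals $\varphi(\mathbf x(n))$ for large $n$. Expansion coefficients are continuous in the norm, which gives the stated expansion.

*Part (ii).* Place $\mathbf q,\mathbf k,\nu$ in one space, and choose $n_0>R$ beyond which the given sequences agree with their holomorphic representatives. Then

$$
y_\beta=T\big(\mathbf k^\beta e^{\langle\mathbf q_0,\mathbf k\rangle}\nu\big)+\frac1z\sum_{j\le n_0}\mathbf k(j)^\beta e^{\langle\mathbf q_0,\mathbf k(j)\rangle}\nu(j).
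$$

By lemma 8 and the product inequality, all $y_\beta$ lie in a single space and satisfy $\|y_\beta\|\le C^{|\beta|+1}$, with $C$ independent of $\beta$. The series $\sum_\beta(\mathbf q-\mathbf q_0)^\beta y_\beta/\beta!$ therefore converges in norm. Expanding $e^{\langle\mathbf q(n)-\mathbf q_0,\mathbf k(j)\rangle}$ shows that its value at large integers is $\Phi(\mathbf q)(n)$. Its expansion may again be taken term by term. Each coefficient receives finitely many contributions, because $(\hat{\mathbf q}-\mathbf q_0)^\beta$ is divisible by $n^{-|\beta|}$. ∎
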